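\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\mathsf{kl}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Matching Regular Block Models at Small Constant Noise: An Efficient Algorithm Above the Kesten--Stigum Threshold and a Low-Degree Barrier Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two graphs $A,B$, each obtained by keeping the edges of one $d$-regular two-community block model independently with probability $s$, with the vertex correspondence hidden. The degree $d\ge3$, the community bias $\epsilon$ and $s$ are constants. Because the parent is regular, the bounded neighborhoods of corresponding vertices are asymptotically independent, so the tree statistics behind Otter's threshold carry no signal. We show that communities can replace them, starting at the Kesten--Stigum threshold.

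If $(d-1)\epsilon^2>1$, a polynomial-time algorithm recovers a fraction $1-\eta$ of the correspondence whenever the noise $1-s$ is below a positive constant depending on $d,\epsilon,\eta$. If $s<1$ and $(d-1)s\epsilon^2<1$, two classes of algorithms fail. For some $c>0$, polynomials of degree $n^{c}$ have bounded advantage on an event of probability close to one, and no $n^c$-bit description of a vertex of $A$ narrows its position in $B$ to $o(n)$ candidates. As $(d-1)\epsilon^2$ decreases to $1$, the algorithm and the lower bound meet to first order, at noise $(1+o(1))((d-1)\epsilon^2-1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the graph matching problem one observes two noisy copies of a graph and looks for the hidden correspondence between their vertices. For sparse correlated Erd\H{o}s--R\'enyi graphs the problem is governed by Otter's constant $\alpha\approx0.338$. When the correlation exceeds $\sqrt\alpha$, tree statistics detect it \cite{MWXY24}, and at large enough degree they also recover the matching in part \cite{MWXY23,GML24,GMS24}. Below $\sqrt\alpha$ there are low-degree lower bounds \cite{DDL23}.

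Chen, Ding, Gong and Li \cite{CDGL25} asked how much additional structure can help an efficient algorithm, and which models behave like the Erd\H{o}s--R\'enyi model. For the two-community stochastic block model they proved that correlation can be detected slightly below $\sqrt\alpha$ throughout the supercritical Kesten--Stigum (KS) regime. In the subcritical regime Otter's barrier persists for low-degree polynomials \cite{CDGL24}. In their model the communities give a small improvement to a local statistic that already works, and the result concerns detection.

We study a model in which the local statistic gives nothing: the block model whose parent graph is regular. There we find that the KS threshold decides whether \emph{any} constant noise can be tolerated, within the classes of algorithms defined below. On the positive side we recover the matching itself.

\begin{DEF}[Correlated regular block model]\label{def-model}
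Fix $d\ge3$, $\epsilon\in(-1,1)$ and $s\in(0,1]$, write $b=d-1$, and let $n$ be even. Choose $\sigma\in\{\pm1\}^n$ uniformly subject to $\sum_v\sigma(v)=0$. Give each vertex $d$ half-edges, and choose a perfect matching $G$ of the half-edges with probability proportional to
\[
w_\sigma(G)=\prod_{\{u,v\}\in G}\big(1+\epsilon\,\sigma(u)\sigma(v)\big).
\]
We view $G$ as a $d$-regular multigraph on $[n]$. Let $A$ and $B$ be obtained by two independent subsamplings of $G$, each keeping every edge with probability $s$, and relabel the vertices of $B$ by a uniform permutation $\pi$. Only the multigraphs $A,B$ are observed. We write $\Pb$ for this law, and $\Qb$ for the law of $(A,B)$ when the two graphs come from independent parents.
\end{DEF}

A common way to match graphs is to compute a short signature of each vertex and search for it in the other graph. The next definition covers all such methods, with no limit on running time, and asks only for a shortlist.

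\begin{DEF}[Locators]\label{def-locator}
An $(\ell,\beta)$-locator is a pair of maps $f,g$, which may share random bits, such that $f(A,u)\in\{0,1\}^\ell$ and $g(B,f(A,u))$ is a set of at most $\beta n$ vertices. Its recall is $\Pb\big(\pi(u)\in g(B,f(A,u))\big)$ for a uniform vertex $u$. The model is locatable if there are $(n^{o(1)},o(1))$-locators whose recall stays bounded away from $0$.
\end{DEF}

Our first result is an algorithm. It applies to every degree and to every supercritical parent.

\begin{thm}\label{thm-alg}
Fix $d\ge3$ and $\eta>0$, and suppose that $\Delta:=b\epsilon^2-1>0$.
\begin{enumerate}
\item[(1)] There is $\delta=\delta(d,\epsilon,\eta)>0$ such that the following holds for every fixed $s\in(1-\delta,1]$. A randomized polynomial-time algorithm, given $A,B$ and the parameters, outputs a permutation that agrees with $\pi$ on at least $(1-\eta)n$ vertices with probability $1-o(1)$. Moreover, there is a $((\log n)^{O(1)},o(1))$-locator with recall at least $1-\eta-o(1)$.
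\item[(2)] For every $x\in(0,1)$ there is $\Delta_0=\Delta_0(d,x,\eta)>0$ such that one may take $\delta=x\Delta$ whenever $\Delta\le\Delta_0$.
\end{enumerate}
\end{thm}

Our second result is a lower bound. It holds whenever the \emph{observed} graphs are subcritical, even if the parent is far above the threshold. We say that $F(A,B)$ has rank at most $r$ if $F=\sum_{i\le r}f_i(A)g_i(B)$ for some real functions $f_i,g_i$.

\begin{thm}\label{thm-hard}
Suppose that $s<1$ and $bs\epsilon^2<1$. There is $c=c(d,\epsilon,s)>0$ with the following property. For every $\eta>0$ there is $C$ such that, for all large $n$, there is an event $\mathcal E$, independent of $\pi$ and with $\Pb(\mathcal E)\ge1-\eta$, for which
\begin{equation}\label{eq-adv}
\big|\E_{\Pb}[F\one_{\mathcal E}\mid\pi(u)=v]\big|\le C\sqrt{\E_{\Qb}[F^2]}
\end{equation}
holds for all $u,v\in[n]$ and all $F$ of rank at most $\exp(n^{2c})$. In particular:
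\begin{enumerate}
\item[(1)] the bound \eqref{eq-adv} holds, with or without the conditioning, for all polynomials of degree at most $n^c$ in the entries of $A$ and $B$;
\item[(2)] every $(n^c,o(1))$-locator has recall $o(1)$.
\end{enumerate}
\end{thm}

Let $\delta_*(\epsilon)$ be the supremum of those $\delta\in[0,1]$ such that the model is locatable for all $s\in(1-\delta,1)$. The two theorems give the following.

\begin{cor}\label{cor-main}
For every $d\ge3$, we have $\delta_*(\epsilon)>0$ if and only if $b\epsilon^2>1$. In that case $\delta_*(\epsilon)\le1-1/(b\epsilon^2)$, and
\[
\delta_*(\epsilon)=(1+o(1))\,(b\epsilon^2-1)\qquad\text{as }b\epsilon^2\downarrow1 .
\]
\end{cor}

\begin{remark}
The barrier is not statistical. For every $\epsilon$, maximizing the number of common edges recovers all but a fraction $2d(1-s^2)+o(1)$ of $\pi$ (Proposition~\ref{prop-overlap}). The same proposition shows that, for small $\eta$ and $1-s$, the algorithm of Theorem~\ref{thm-alg} distinguishes $\Pb$ from $\Qb$ with error $o(1)$.
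\end{remark}

\begin{remark}
Theorem~\ref{thm-hard} concerns the classes stated in it, and is not a lower bound against all polynomial-time algorithms. Away from the critical point we do not determine $\delta_*(\epsilon)$.
\end{remark}

\subsection{Other related works}

\textbf{Matching block models and regular graphs.} Chai and R\'acz \cite{CR24} match block models of logarithmic degree above Otter's threshold. Recursive comparison of trees is the basis of \cite{GM20,GML24,GMS24}, and prescribed degrees are discussed in \cite{PSSZ22}. These methods rely on the randomness of the parent's neighborhoods. Without noise, regular graphs can be matched by distance profiles when they are random \cite{Bol82}, and by Luks's algorithm in general \cite{Luks82}. With noise they are a difficult benchmark in practice \cite{Lel25}. Kunisky and Yu \cite{KY24} study the related problem of detecting noisy lifts. We know of no earlier algorithm that matches a regular block model at constant noise.

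\textbf{Community recovery.} In the usual sparse two-community model, weak recovery is possible exactly above the KS threshold \cite{KS66,MNS15,MNS18,Mas14}. We use the Bethe Hessian, which was proposed for this purpose in \cite{SKZ14} and analyzed in \cite{MRW24,DM26}. In particular, Dong and McKenzie \cite{DM26} build approximate eigenvectors from the planted labels on the limiting tree and combine them with a count of the outlying eigenvalues. Those results assume independent edges. Our argument needs no outlier count.

\textbf{Low-degree lower bounds.} Restricting to an event that excludes small dense subgraphs follows \cite{DDL23,CDGL24}, and conditioning on $\pi(u)=v$ follows \cite{Li25}. Lemma~\ref{lem-smooth} adapts the local-to-global induction of \cite{KO20,AL20}. Second moment bounds up to the KS threshold, in the spirit of Lemma~\ref{lem-second}, appear in \cite{MNS15} and, for regular graphs, in \cite{CLMS22}.

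\subsection{Key challenges and algorithmic innovations}

The parent looks like the same tree around almost every vertex. The only local randomness shared by $A$ and $B$ is the pattern of community labels, which is invisible in a bounded neighborhood. Above the KS threshold, a weighted sum of the labels far behind an edge converges to a nondegenerate limit. We use the absolute value of this limit as an \emph{attribute} of the edge.

The first task is to compute the attributes. They are encoded in an approximate null vector of the Bethe Hessian, but local estimates only confine this vector to a space of dimension $O(n/\log^4n)$. We hold out some edges and project their adjacency matrix onto that space. After centering, the projection has rank one up to a vanishing error, and this identifies the vector. Splitting a graph to gain independence is a standard device; see for instance \cite{McS01}.

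The second task is to use attributes that are only weakly correlated. At noise $x\Delta$ near the critical point, the two limits have correlation about $1-x$. Sums over pairs of leaves at different heights of a tree turn any fixed positive correlation into a local test with small errors. A recursion of depth $O(\log\log n)$ then removes the false matches. The underlying fact, that random labels on a large regular tree keep their information modulo automorphisms, goes back to Vershik's work on filtrations \cite{Ver95}.

For the lower bound, note that in a regular graph every subgraph count reduces to counts of leafless subgraphs, and there are subexponentially many sparse leafless graphs. So the invariant polynomials of degree $k$ span a small space, while subsampling damps all other functions by $e^{-\Omega(k)}$. The difficulty is that the parent, and even the aligned union of $A$ and $B$, may be supercritical and far from a uniform regular graph. We therefore subsample in two stages, and change measure only at the subcritical graph in the middle.

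\subsection{Discussions and perspectives}

\underline{The critical curve.} Corollary~\ref{cor-main} gives the point where $\delta_*$ becomes positive and its slope there. We expect $\delta_*<1-1/(b\epsilon^2)$ for each supercritical $\epsilon$, since the attributes lose their correlation as $bs\epsilon^2\downarrow1$.

\underline{More communities.} With many communities, inefficient recovery is possible below the KS threshold. Locators have unlimited time, so one would then need a lower bound specific to polynomials.

\underline{Adversarial noise.} Our matching step tolerates arbitrary errors in a small fraction of the attributes, but our computation of the attributes uses random deletions. It would be interesting to allow $\delta n$ arbitrary edits.

\subsection{Notation and paper organization}

Put $N=dn$ and $m=N/2$. We regard a half-edge $e$ as a directed edge. Its \emph{tail} is its own vertex, $\bar e$ is its partner, and its \emph{head} is the tail of $\bar e$. Its \emph{children} are the $b$ half-edges at its head other than $\bar e$. A \emph{$j$-continuation} of $e$ is a sequence $e=e_0,e_1,\dots,e_j$ in which each term is a child of the previous one, and its \emph{end} is $e_j$. There are $b^j$ of them in $G$. For an edge $e$ joining $u$ and $v$ we write $J_e=\sigma(u)\sigma(v)$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Norms are Euclidean for vectors and spectral for matrices. In the analysis of the algorithm we identify the vertices of $B$ with those of $G$.

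Section~\ref{sec-main} gives the algorithm and reduces Theorem~\ref{thm-alg} to three propositions, which are proved in Sections~\ref{sec-attr} and~\ref{sec-match}. Section~\ref{sec-lower} proves Theorem~\ref{thm-hard}. The appendices contain the auxiliary proofs.

\section{The algorithm and its guarantees}\label{sec-main}

\subsection{Local structure of the parent}

We allow the edges to carry i.i.d.\ marks, which record the subsampling. Let $\T$ be the $d$-regular tree with a root $o$, such marks, a uniform sign $\sigma(o)$, and i.i.d.\ edge signs $J_e$ of mean $\epsilon$. These determine $\sigma$ on $\T$. The next two lemmas are proved in Appendix~\ref{app-graphs}.

\begin{lemma}\label{lem-local}
Condition on $\sigma$ and reveal $G$ by repeatedly exposing the partner of an unmatched half-edge.
\begin{enumerate}
\item[(1)] While at most $m/2$ edges are revealed, each half-edge is the next partner with probability $O(1/n)$.
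\item[(2)] While at most $\sqrt n$ edges are revealed, the next edge has $J_e=-1$ with probability $\frac{1-\epsilon}2+O(n^{-1/3})$.
\item[(3)] Let $z(v)$ be a function of the signed and marked ball of radius $O(\log\log n)$ around $v$, with $|z|\le(\log n)^{O(1)}$. Then w.h.p.\ $|n^{-1}\sum_vz(v)-\E_\T z(o)|\le n^{-1/10}$.
\end{enumerate}
\end{lemma}

Call $G$ \emph{$(\gamma,K)$-sparse} if every set of $k\le K$ edges touches at least $(1-\gamma)k$ vertices.

\begin{lemma}\label{lem-sparse}
Let $|\epsilon|\le\epsilon_0<1$. There is $C_0=C_0(d,\epsilon_0)$ such that, if $\gamma\in(0,1)$ and $\gamma\log(n/K)\ge C_0$, then $G$ is $(\gamma,K)$-sparse w.h.p. Both $\gamma$ and $K$ may depend on $n$.
\end{lemma}

\subsection{Construction of the attributes}

Fix $p<s$ such that $\kappa:=bp\epsilon^2>1$, and put $\mu=bp\epsilon$. Then $\mu^2=bp\kappa>1$. Send each edge of $A$ to $A_1$ with probability $p/s$, and otherwise to $A_2$. Split $B$ into $B_1,B_2$ in the same way. Thus $A_1$ and $B_1$ are independent $p$-subsamples of $G$. On $G$ and on $\T$ define
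\begin{equation}\label{eq-U}
U^{(0)}_e=1,\qquad U^{(k+1)}_e=\mu^{-1}J_e\one_{\{e\in A_1\}}\sum_{e'\text{ child of }e}U^{(k)}_{e'},
\end{equation}
and define $U'^{(k)}_e$ in the same way from $B_1$.

On $\T$ the summands are i.i.d., so $\E U^{(k)}_e=1$. The increments $U_e^{(k+1)}-U_e^{(k)}$ are centered and obey the same recursion, so their second moments are $O(\kappa^{-k})$. Hence the limits $U,U'$ exist in $L^2$. Taking moments in \eqref{eq-U} gives $\E U^2=(\E U^2+b-1)/\kappa$ and $\E UU'=(\E UU'+b-1)/(b\epsilon^2)$. Therefore
\begin{equation}\label{eq-moments}
a:=\E U^2=\frac{b-1}{\kappa-1},\qquad a_*:=\E UU'=\frac{b-1}{b\epsilon^2-1}.
\end{equation}
Let $\varphi(z)=z^2/(1+z^2)$. The \emph{ideal attribute} of depth $k$ is
\[
X^{(k)}_e=\varphi(U_e^{(k)}/\sqrt a)-\E_\T\varphi(U_e^{(k)}/\sqrt a)\in[-1,1],
\]
and $X'^{(k)}_e$ is defined likewise. It depends on the hidden labels. The following procedure approximates it from $A$ alone. We identify graphs with adjacency matrices, with a loop counted twice, and write $\delta_v$ for the basis vector at $v$.

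\begin{algo}[Attributes]\label{alg-attr}\leavevmode
\begin{enumerate}
\item Let $D_1$ be the degree matrix of $A_1$, and $H=(\mu^2-1)\mathrm{Id}-\mu A_1+D_1$. Let $P$ be the spectral projection of $H$ onto $[-(\log n)^{-2},(\log n)^{-2}]$.
\item For each of the $N_2$ half-edges $e$ of $A_2$, with tail $v$, set $x_e=P\delta_v$ if $P_{vv}\le(\log n)^{-2}$ and $x_e=0$ otherwise. Form
\[
\Gamma=\sum_ex_ex_{\bar e}^\top-\frac1{N_2}\Big(\sum_ex_e\Big)\Big(\sum_ex_e\Big)^\top .
\]
\item Let $\widehat\Psi$ be an eigenvector of $\Gamma$ whose eigenvalue has the largest modulus, scaled so that $\|\widehat\Psi\|^2=nd(a+b)/b^2$.
\item For each half-edge $e$ of $A_1$, with tail $u$ and head $v$, output
\[
\widehat X_e=\varphi(\widehat U_e/\sqrt a)-\E\varphi(U/\sqrt a),\qquad\text{where }\ \widehat U_e=\frac{b\,(\mu\widehat\Psi(v)-\widehat\Psi(u))}{\mu^2-1}.
\]
\end{enumerate}
\end{algo}

The same procedure applied to $B$ gives $\widehat X'$.

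\subsection{Construction of the matching}

Put $\theta=1/(10b)$, and fix $R\ge3$ with $16b^{(R+1)/2}\le\theta b^R$. Two further constants $I\le R'$ are chosen in Section~\ref{sec-match}.

The $R'$-continuations of $e$ are the leaves of a complete $b$-ary tree of height $R'$. Given attributes $X$, give each leaf the attribute of its end. For $1\le i\le I$, let $\mathcal N_i$ be the set of unordered pairs of leaves whose last common ancestor has height $i$. Define
\begin{equation}\label{eq-score}
Q_i(e;X)=|\mathcal N_i|^{-1/2}\sum_{\{l,l'\}\in\mathcal N_i}X_lX_{l'},\qquad S(e,f;X,X')=\frac1I\sum_{i=1}^IQ_i(e;X)\,Q_i(f;X').
\end{equation}

\begin{algo}[Matching, with a parameter $\rho>0$]\label{alg-match}
Below, $e$ ranges over the half-edges of $A_1$ and $f$ over those of $B_1$.
\begin{enumerate}
\item Declare $e\sim_0f$ if $e$ has $b^{R'}$ $R'$-continuations in $A_1$, $f$ has $b^{R'}$ in $B_1$, and $S(e,f;\widehat X,\widehat X')\ge\rho^2/2$.
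\item Declare $e\sim_{i+1}f$ if at least $(1-\theta)b^R$ of the $R$-continuations of $e$ in $A_1$ can be paired one-to-one with $R$-continuations of $f$ in $B_1$, so that paired ends are related by $\sim_i$. Stop at $t=1+\lceil\log_2(3\log n)\rceil$.
\item Call $v$ a \emph{candidate} for $u$ if $e\sim_tf$ for some $e$ with tail $u$ and some $f$ with tail $v$. Take any maximal matching in the bipartite graph of candidates and extend it to a permutation.
\end{enumerate}
\end{algo}

Algorithm~\ref{alg-attr} uses two eigendecompositions of $n\times n$ matrices. Algorithm~\ref{alg-match} uses $O(n^2\log\log n)$ operations.

\subsection{Proof of Theorem~\ref{thm-alg}}

Write $\rho(\epsilon,p)=\operatorname{Cov}\big(\varphi(U/\sqrt a),\varphi(U'/\sqrt a)\big)$.

\begin{proposition}\label{prop-corr}
The covariance $\rho(\epsilon,p)$ has a positive limit in each of two cases: (i) $\epsilon$ is fixed with $b\epsilon^2>1$, and $p\uparrow1$; (ii) $x\in(0,1)$ is fixed, $b\epsilon^2=1+\Delta$, $p=1-x\Delta$, and $\Delta\downarrow0$.
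\end{proposition}

\begin{proposition}\label{prop-est}
Suppose that $p<s$ and $bp\epsilon^2>1$. For every $\zeta>0$ and every sufficiently large fixed $k$, w.h.p.\ $\sum_{e\in A_1}(\widehat X_e-X_e^{(k)})^2\le\zeta N$.
\end{proposition}

\begin{proposition}\label{prop-match}
Fix $d\ge3$, $\epsilon_0<1$ and $\rho,\eta>0$. There are $I,R'$ and $\delta_1>0$, depending only on these, with the following property. Suppose that
\[
|\epsilon|\le\epsilon_0,\qquad1-\delta_1\le p<s,\qquad bp\epsilon^2>1,\qquad\rho(\epsilon,p)>\rho .
\]
Then w.h.p.\ Algorithm~\ref{alg-match} errs on at most $\eta n$ vertices. Moreover, for every fixed $\beta>0$, w.h.p.\ at least $(1-\eta)n$ vertices $u$ have at most $\beta n$ candidates, one of which is $\pi(u)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
For Item (1), let $\epsilon_0=|\epsilon|$ and let $\rho$ be half the limit in case (i) of Proposition~\ref{prop-corr}. For small $\delta$, the value $p=1-\delta$ satisfies the hypotheses of Proposition~\ref{prop-match} for every $s>p$.

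For Item (2), let $\epsilon_0=0.9$, let $\rho$ be half the limit in case (ii), and take $p=1-x\Delta$. The constant $\delta_1$ does not depend on $\Delta$, and $bp\epsilon^2=(1+\Delta)(1-x\Delta)$. So the hypotheses hold for all small $\Delta$.

To obtain a locator, let $f(A,u)$ describe the tree of continuations in $A_1$, of length at most $tR+R'$, of the half-edges at $u$, together with their attributes. Rounding the attributes to precision $1/n$ does not affect Proposition~\ref{prop-est}, so $(\log n)^{O(1)}$ bits suffice. From these bits and $B$ one computes the candidates for $u$. Output them if there are at most $\beta_nn$, where $\beta_n\to0$ slowly enough, and output the empty set otherwise.
\end{proof}

\section{Estimation of the attributes}\label{sec-attr}

This section proves Propositions~\ref{prop-corr} and~\ref{prop-est}.

\subsection{Proof of Proposition~\ref{prop-corr}}

\emph{Case (i).} Let $V$ be the limit of \eqref{eq-U} for $p=1$, built from the same signs $J_e$. The computation giving \eqref{eq-moments} also gives $\E V^2=\E UV=a_*$. Thus $\E(U-V)^2=a-a_*\to0$, and the same holds for $U'$. Hence $\rho(\epsilon,p)\to\operatorname{Var}\varphi(V/\sqrt{a_*})$.

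This variance is positive unless $|V|$ is almost surely a constant $v$, which is nonzero because $\E V=1$. In that case all $b$ children would have the same value with positive probability. Then \eqref{eq-U} would give $v=v/|\epsilon|$, which is false.

\emph{Case (ii).} Here $a\to\infty$, $a_*/a\to1-x$ and $\mu^2\to b$. Let $M_k=\E(U_e^{(k)})^4$. Expand the fourth power in \eqref{eq-U}, and use $\E U_e^{(k)}=1$ and $\E(U_e^{(k)})^2\le a$. For small $\Delta$ this gives
\[
M_{k+1}\le\tfrac23M_k+C_d\big(\sqrt{aM_k}+a^2\big),
\]
since $bp/\mu^4\to1/b\le1/2$. Therefore $\E U^4=O(a^2)$ uniformly in $\Delta$.

It follows that any subsequential limit in law $Y$ of $(U,U')/\sqrt a$ is centered, with variances $1$ and covariance $1-x$. By \eqref{eq-U}, $Y$ has the law of $\pm b^{-1/2}(Y_1+\dots+Y_b)$, where the $Y_i$ are independent copies and the sign is independent of them. Iterating $j$ times writes $Y$ as a normalized signed sum of $b^j$ independent copies. The central limit theorem, applied conditionally on the signs, shows that $Y$ is Gaussian. So $\rho(\epsilon,p)\to\sum_{j\ge1}\varphi_j^2(1-x)^j>0$, where $\varphi_j$ are the orthonormal Hermite coefficients of $\varphi$. \qed

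\subsection{Proof of Proposition~\ref{prop-est}}

Let $W_j$ be $\mu^{-j}$ times the matrix that counts non-backtracking walks of length $j$ in $A_1$. Decomposing by the first step gives $\mu W_1=A_1$, $\mu^2W_2=\mu A_1W_1-D_1$, and $\mu^2W_{j+1}=\mu A_1W_j-(D_1-\mathrm{Id})W_{j-1}$ for $j\ge2$. Consequently, for $r\ge2$,
\begin{align}
HW_r&=\mu^2(W_r-W_{r+1})+(D_1-\mathrm{Id})(W_r-W_{r-1}),\label{eq-null}\\
(\mu^2-1)\mathrm{Id}&=H\sum_{j=0}^rW_j+\mu^2W_{r+1}-(D_1-\mathrm{Id})W_r.\notag
\end{align}
Since $\|PH\|\le(\log n)^{-2}$, the second identity shows that every vector $z$ satisfies
\begin{equation}\label{eq-Pz}
\|Pz\|\le C\Big((\log n)^{-2}\Big\|\sum_{j\le r}W_jz\Big\|+\|W_rz\|+\|W_{r+1}z\|\Big).
\end{equation}
Put $\Psi_k=W_k\sigma$. For $k\ge1$ we have $\Psi_k(v)=b^{-1}\sigma(v)\sum_eU_e^{(k)}$, where $e$ runs over the half-edges at $v$. On $\T$, $\Psi_k(o)$ converges in $L^2$ to a limit $\Psi$ with $\E\Psi^2=d(a+b)/b^2$. Set $k_n=\lceil6\log_\kappa\log n\rceil$ and $y(v)=\sigma(v)\deg_{A_2}(v)$.

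\begin{lemma}\label{lem-trace}
W.h.p.\ $\operatorname{Tr}P=O(n/\log^4n)$.
\end{lemma}
\begin{proof}
On $\T$ the vectors $W_j\delta_o$ have disjoint supports, and $\E\|W_j\delta_o\|^2=O(\kappa^{-j})$. Apply \eqref{eq-Pz} with $z=\delta_v$ and $r=k_n$. Square, sum over $v$, and use Lemma~\ref{lem-local}(3).
\end{proof}

\begin{lemma}\label{lem-Py}
W.h.p.\ $\|Py\|=\Omega(\sqrt n)$, and the angle between the lines spanned by $Py$ and $\Psi_{k_n}$ is $o(1)$.
\end{lemma}
\begin{proof}
Call $z$ \emph{odd local} if $z(v)=\sigma(v)\xi(v)$, where $\xi(v)$ is a bounded isomorphism-invariant function of the edge signs and marks in the ball of some fixed radius $k$ around $v$. We claim that on $\T$
\begin{equation}\label{eq-odd}
(W_jz)(o)\to c(z)\,\Psi\quad\text{in }L^2\text{ as }j\to\infty,
\end{equation}
for a constant $c(z)$. To see this, group the vertices at depth $j$ by the edge $e$ that their path from $o$ uses between depths $j-k$ and $j-k+1$. This gives
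\[
(W_jz)(o)=\mu^{-(j-k)}\sum_e\sigma(\text{tail of }e)\,\Xi_e ,
\]
where the sum is over those $e$ whose tail is joined to $o$ in $A_1$. The variable $\Xi_e$ depends only on $e$ and the edges below it. So the $\Xi_e$ are bounded, i.i.d.\ with a law not depending on $j$, and independent of the edges above them. Replacing them by their mean produces a fixed multiple of $\Psi_{j-k}(o)$, with mean square error $O(\kappa^{-j})$. This proves \eqref{eq-odd}.

Both $y$ and $\Psi_k$ are odd local. A walk in $A_1$ leaves $b$ unused edges at its last vertex, so $c(y)=b(s-p)>0$. Fix $k$, and put $c_k=c(\Psi_k)/c(y)$ and $z=\Psi_k-c_ky$. Then $c(z)=0$. Apply \eqref{eq-Pz} and Lemma~\ref{lem-local}(3), letting first $n$ and then $r$ tend to infinity. We obtain $\|Pz\|=o(\sqrt n)$ in probability.

By \eqref{eq-null} and Lemma~\ref{lem-local}(3), w.h.p.\ $\|H\Psi_{k_n}\|=O(\sqrt n/\log^3n)$. Hence $\|\Psi_{k_n}-P\Psi_{k_n}\|=O(\sqrt n/\log n)$. Together these give, w.h.p.,
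\[
\|c_kPy-\Psi_{k_n}\|\le\|\Psi_k-\Psi_{k_n}\|+o(\sqrt n)\le\big(C\kappa^{-k/2}+o(1)\big)\sqrt n .
\]
Also $\|\Psi_{k_n}\|^2/n\to\E\Psi^2>0$. One large value of $k$ now gives the first assertion, and letting $k\to\infty$ gives the second.
\end{proof}

We will use the following inequality \cite[Corollary~10.3]{MJCFT14}. Let $(Z_{ij})_{i,j\le l}$ be symmetric $n\times n$ matrices with $\sum_{i,j}Z_{ij}=0$ and $\|Z_{ij}\|\le r_0$. Put $v_0=l^{-1}\|\sum_{i,j}Z_{ij}^2\|$. For a uniform permutation $\tau$ of $[l]$ and all $u\ge0$,
\begin{equation}\label{eq-bernstein}
\Pb\Big(\Big\|\sum_iZ_{i\tau(i)}\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{12v_0+4\sqrt2\,r_0u}\Big).
\end{equation}

\begin{lemma}\label{lem-Gamma}
W.h.p.\ $\big\|\Gamma-\epsilon N_2^{-1}(Py)(Py)^\top\big\|=o(1)$.
\end{lemma}
\begin{proof}
Condition on $\sigma$, on $A_1$, and on the set of half-edges used by $A_2$. This fixes the vectors $x_e$. They satisfy $\|x_e\|^2\le(\log n)^{-2}$ and $\sum_ex_ex_e^\top\preceq dP$. Give each half-edge the sign of its tail. The conditional law of $A_2$ is invariant under sign-preserving permutations of its half-edges.

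Orient each edge of $A_2$ at random. For $i,j\in\{\pm1\}$, consider the edges oriented from sign $i$ to sign $j$. Let $T_{ij}$ be the set of their first half-edges and $T'_{ij}$ the set of their second half-edges. By Lemma~\ref{lem-local}(3), w.h.p.\ $N_2=\Theta(n)$ and $|T_{ij}|=(1+\epsilon ij+o(1))N_2/8$.

Given these sets, the edges form a uniform bijection from $T_{ij}$ to $T'_{ij}$. Apply \eqref{eq-bernstein} to the matrices $x_ex_f^\top+x_fx_e^\top$, for $e\in T_{ij}$ and $f\in T'_{ij}$, after subtracting their average. We have
\[
(x_ex_f^\top+x_fx_e^\top)^2\preceq2(\log n)^{-2}(x_ex_e^\top+x_fx_f^\top),
\]
so $r_0$ and $v_0$ are $O((\log n)^{-2})$. Write $x(T)=\sum_{e\in T}x_e$. Then w.h.p.
\begin{equation}\label{eq-mean}
\sum_ex_ex_{\bar e}^\top=\sum_{i,j}\frac{x(T_{ij})x(T'_{ij})^\top+x(T'_{ij})x(T_{ij})^\top}{|T_{ij}|}+o(1).
\end{equation}

Let $x_\pm$ be the sum of $x_e$ over the half-edges of $A_2$ of sign $\pm1$, so that $\|x_\pm\|\le d\sqrt n$. Given its size, $T_{ij}$ is a uniform subset of the half-edges of sign $i$. The total variance of $x(T_{ij})$ is therefore at most $\sum_e\|x_e\|^2=o(n)$. Hence $x(T_{ij})=\frac{1+\epsilon ij}4x_i+o(\sqrt n)$, and similarly $x(T'_{ij})=\frac{1+\epsilon ij}4x_j+o(\sqrt n)$. Substituting in \eqref{eq-mean},
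\[
\Gamma=\frac1{N_2}\sum_{i,j}(1+\epsilon ij)\,x_ix_j^\top-\frac1{N_2}\sum_{i,j}x_ix_j^\top+o(1)=\frac\epsilon{N_2}(x_+-x_-)(x_+-x_-)^\top+o(1).
\]
By Lemma~\ref{lem-trace}, only $o(n)$ vertices have $P_{vv}>(\log n)^{-2}$. So $x_+-x_-=Py+o(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-est}]
By Lemmas~\ref{lem-Py} and~\ref{lem-Gamma}, $\Gamma$ is within $o(1)$ of a rank-one matrix of norm $\Omega(1)$, whose range makes an angle $o(1)$ with $\Psi_{k_n}$. Thus $\widehat\Psi=\pm\Psi_{k_n}+o(\sqrt n)$, and $\|\widehat\Psi\mp\Psi_k\|^2\le(C\kappa^{-k}+o(1))n$.

For $e\in A_1$ with tail $u$ and head $v$, the recursion \eqref{eq-U} gives
\[
b\Psi_k(v)=\sigma(v)U^{(k)}_{\bar e}+\mu\sigma(u)U_e^{(k+1)},\qquad b\Psi_k(u)=\sigma(u)U^{(k)}_{e}+\mu\sigma(v)U_{\bar e}^{(k+1)}.
\]
So $b(\mu\Psi_k(v)-\Psi_k(u))$ equals $(\mu^2-1)\sigma(u)U_e^{(k)}$ plus increments whose mean square is $O(\kappa^{-k})$. It follows that w.h.p.\ $\sum_{e\in A_1}(|\widehat U_e|-|U_e^{(k)}|)^2\le(C\kappa^{-k}+o(1))N$. The function $\varphi$ is even and Lipschitz, and the two centering constants differ by $O(\kappa^{-k/2})$. The proposition follows.
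\end{proof}

\section{Analysis of the matching}\label{sec-match}

This section proves Proposition~\ref{prop-match}. We begin with the score \eqref{eq-score} on the tree. The constants below do not depend on the depth $k$ of the attributes, which is what allows us to approach the critical point.

\begin{lemma}\label{lem-test}
For every $I$ there is $R'=R'(d,I)\ge I$ such that the following holds on $\T$ for every $k$. Write $S^*(e,f)=S(e,f;X^{(k)},X'^{(k)})$, and suppose that $\E X_e^{(k)}X'^{(k)}_e\ge\rho>0$. Then
\[
\Pb\big(S^*(e,e)<\tfrac34\rho^2\big)\le\frac{48}{I\rho^4}.
\]
If no edge lies on a continuation of $e$ and also on a continuation of $f$, then
\[
\Pb\big(S^*(e,f)\ge\tfrac14\rho^2\big)\le\frac{16}{I\rho^4}.
\]
\end{lemma}
\begin{proof}
The attributes of a half-edge are functions of the signs $J$ and the marks on its continuations. So the pairs of attributes at different leaves are i.i.d., centered and bounded by $1$. Products over distinct pairs of leaves are orthogonal. Hence $\E Q_iQ_j=0$ for $i\ne j$, whichever of the two attributes each factor uses, and $\E Q_i^2\le1$. In the second case the vectors $Q(e;X^{(k)})$ and $Q(f;X'^{(k)})$ are independent. So $\E S^*(e,f)^2\le1/I$, and Markov's inequality applies.

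In the first case, $\E S^*(e,e)=(\E X_e^{(k)}X'^{(k)}_e)^2\ge\rho^2$. The $2I$ variables $Q_i$ form a normalized sum of $b^{R'-I}$ i.i.d.\ centered vectors, one for each subtree of height $I$. These vectors are bounded in terms of $d$ and $I$. The fourth moments therefore differ from those of a Gaussian vector with the same covariance by $O_{d,I}(b^{I-R'})$. For the Gaussian vector the score has variance at most $2/I$. So $\operatorname{Var}S^*(e,e)\le3/I$ for large $R'$, and Chebyshev's inequality applies.
\end{proof}

For a set $Z$ of half-edges, repeatedly add any half-edge that has more than $\theta b^R$ of its $R$-continuations in $G$ ending in the current set. Call the result $\overline Z$. The next lemma, proved in Appendix~\ref{app-graphs}, says that errors do not spread.

\begin{lemma}\label{lem-closure}
There is $\eta_0=\eta_0(d,\epsilon_0)>0$ such that w.h.p.\ $|\overline Z|\le2|Z|$ for all $Z$ with $|Z|\le\eta_0N$.
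\end{lemma}

\paragraph{Choice of parameters.} Put $\eta_1=\min\{\eta_0,\eta/(8d)\}$. Choose $I$ so that
\[
\frac{48}{I\rho^4}\le\min\{\eta_1/3,\ b^{-4R}\},
\]
and take $R'$ from Lemma~\ref{lem-test}. Choose $\delta_1$ so small that, for $p\ge1-\delta_1$, with probability at least $1-\eta_1/3$ all $R$- and $R'$-continuations of a given half-edge lie in both $A_1$ and $B_1$.

The remaining constants are used only in the analysis. Fix any $\beta_1\in(0,\eta_1/4]$. Choose $\zeta_1>0$ so that changing each attribute by at most $\zeta_1$, within $[-1,1]$, changes a score by at most $\rho^2/4$. Let $k$ be a large constant, so that in particular $\E_\T X_e^{(k)}X'^{(k)}_e\ge\rho$. Put $r_n=tR+R'+k$.

Let $Z_1$ be the set of half-edges $e$ with one of two defects: the ball of radius $10r_n$ around the tail of $e$ contains a cycle, or some computed attribute at the end of an $R'$-continuation of $e$ differs from the ideal one by more than $\zeta_1$. By Proposition~\ref{prop-est} for both graphs and Lemma~\ref{lem-local}(3), w.h.p.\ $|Z_1|\le\beta_1N$ if $k$ is large enough.

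Let $Z_2$ be the set of $e$ such that $e\sim_0e$ fails, or some $R$-continuation of $e$ is missing from $A_1$ or $B_1$. By Lemmas~\ref{lem-test} and~\ref{lem-local}(3), w.h.p.\ $|Z_2|\le(2\eta_1/3+\beta_1+o(1))N\le\eta_1N$. Lemma~\ref{lem-closure} then gives
\begin{equation}\label{eq-bad}
|\overline{Z_1}|\le2\beta_1N,\qquad|\overline{Z_2}|\le2\eta_1N .
\end{equation}

\begin{lemma}\label{lem-sound}
Every $e\notin\overline{Z_2}$ satisfies $e\sim_te$. W.h.p.\ no two distinct $e,f\notin\overline{Z_1}$ satisfy $e\sim_tf$.
\end{lemma}
\begin{proof}
If $e\notin\overline{Z_2}$, then $e\sim_0e$, and at least $(1-\theta)b^R$ of its $R$-continuations lie in both graphs and end outside $\overline{Z_2}$. Pairing each with itself proves the first claim by induction.

Now let $e,f\notin\overline{Z_1}$ and $e\sim_{i+1}f$. At least $(1-3\theta)b^R$ of the pairs in the definition have both ends outside $\overline{Z_1}$. Call these pairs \emph{usable}. Call two half-edges \emph{separated} if their two tails and the heads of the ends of all their continuations of length at most $r_n-R$ are pairwise distinct.

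\emph{Step 1: if $e\ne f$ and $e\sim_tf$, the ends of some usable pair are separated.} Let $v,v'$ be the heads of $e,f$. If their distance exceeds $3r_n$, every usable pair works. Otherwise all the continuations involved lie in one ball that is a tree.

If $v=v'$, put $g=\bar f$, which is a child of $e$ but not of $f$. If $v\ne v'$, let $g$ be a child of $e$ that does not point toward $v'$. Consider the path that goes from $v'$ to $v$ and then along $g$. When $v=v'$, no continuation of $f$ follows its first step. When $v\ne v'$, at most $b^{R-2}$ of the $R$-continuations of $f$ follow its first two steps.

There are $b^{R-1}$ continuations of $e$ through $g$, and $b^{-1}-b^{-2}>3\theta$. So in some usable pair the continuation of $e$ passes through $g$, while that of $f$ leaves the path within two steps. The two continuations then lie in vertex-disjoint branches of the tree. As $R\ge3$, their ends are separated.

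\emph{Step 2: a witness.} Start from this separated pair, which is related by $\sim_{t-1}$. Choose two usable pairs below it, then two below each of those, and so on. We obtain a binary tree of height $t-1$ whose nodes are pairs of half-edges. It has $K=2^{t-1}\ge3\log n$ leaves. Each leaf $(e',f')$ has $e'\sim_0f'$ and $e',f'\notin Z_1$, so $S^*(e',f')\ge\rho^2/4$.

\emph{Step 3: the union bound.} Describe a continuation by the index in $[b]$ of the child taken at each step. A witness is then described by its root pair and fewer than $4K$ index sequences of length $R$. So there are at most $N^2b^{4RK}$ descriptions, and the list of descriptions does not depend on $G$.

Fix a description. Reveal its continuations and the edges that determine the $K$ ideal scores. This takes $O(K)=O(\log n)$ steps. If the root pair is separated, each step reaches a new vertex, and the $2K$ half-edges at the leaves use disjoint sets of edges. By Lemma~\ref{lem-local}(2), the probability of separation together with any given signs and marks is at most $1+o(1)$ times the probability of those signs and marks on $\T$. By Lemma~\ref{lem-test}, the description yields a witness with probability at most $2(b^{-4R}/3)^K$. The total is $2N^23^{-K}=o(1)$.
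\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-match}]
Let $V_i$ be the set of tails of $\overline{Z_i}$, and let $u\notin V_1\cup V_2$. By Lemma~\ref{lem-sound}, $u$ is a candidate for itself. In the graph of candidates, every other neighbor of either copy of $u$ belongs to $V_1$.

If the maximal matching does not contain $(u,u)$, then one of the two copies is matched to a vertex of $V_1$. This happens for at most $2|V_1|$ vertices $u$. By \eqref{eq-bad}, the number of errors is at most $|V_2|+3|V_1|\le(2\eta_1+6\beta_1)N\le\eta n$. Finally, each $u\notin V_1\cup V_2$ has at most $1+2\beta_1N$ candidates, and $\beta_1$ can be taken arbitrarily small.
\end{proof}

\section{The lower bound}\label{sec-lower}

This section proves Theorem~\ref{thm-hard}. Choose $s'\in(s,1)$ with $bs'\epsilon^2<1$, and put $\delta'=1-s/s'$. Generate $A$ in two stages: $G'$ keeps each edge of $G$ with probability $s'$, and $A$ keeps each edge of $G'$ with probability $1-\delta'$. We regard all three as matchings of half-edges. A subscript $0$ refers to the model with $\epsilon=0$, in which $G$ is uniform.

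We need three lemmas. The first two are proved in Appendix~\ref{app-supp}.

\begin{lemma}\label{lem-second}
Let $L(G')$ be the likelihood ratio of $G'$ under $\Pb$ with respect to $\Pb_0$. Then $\E_0L^2=O(1)$.
\end{lemma}

Let $\mathcal P_k$ be the span of the functions $\one\{S\subset G',\ |G'|=j\}$, where $S$ is a matching with at most $k$ edges and $j$ is arbitrary.

\begin{lemma}\label{lem-smooth}
For every function $f$ and every $k\ge0$, the squared distance in $L^2(\Pb_0)$ from $\E[f(A)\mid G']$ to $\mathcal P_k$ is at most $2e^{-\delta'(k+1)/2}\,\E_0f(A)^2$.
\end{lemma}

A \emph{polynomial of degree at most $k$} in $G$ is a linear combination of the functions $\one\{S\subset G\}$ with $|S|\le k$. A function of $G$ is \emph{invariant} if it is unchanged by permuting the vertices other than $1$ and by permuting the half-edges at each vertex.

\begin{lemma}\label{lem-dim}
Let $k\le K$. Restricted to the $(\gamma,K)$-sparse graphs $G$, the invariant polynomials of degree at most $k$ span a space of dimension at most $D_k:=e^{4\sqrt k}(k+1)^{9(\gamma k+1)}$.
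\end{lemma}
\begin{proof}
For a rooted multigraph $\mathbf K$, let $\mathsf N(\mathbf K)$ count its embeddings in $G$ that are injective on vertices and half-edges and send the root to $1$. The invariant polynomials of degree at most $k$ are spanned by these counts, over all $\mathbf K$ with at most $k$ edges.

An isolated vertex other than the root only multiplies $\mathsf N$ by a constant. Suppose that $\mathbf K$ has a leaf other than the root, attached to $u$, and let $\mathbf K'$ be $\mathbf K$ without that leaf. Take an embedding of $\mathbf K'$ and an unused half-edge at the image of $u$. Its partner lies either at a new vertex or at an old one. Since $G$ is regular,
\[
(d-\deg_{\mathbf K'}u)\,\mathsf N(\mathbf K')=\mathsf N(\mathbf K)+\sum_{v\in V(\mathbf K')}\mathsf N(\mathbf K'+uv).
\]
By induction on the number of vertices, it suffices to use those $\mathbf K$ in which every vertex other than the root has degree at least $2$. On sparse graphs the count vanishes unless $|E(\mathbf K)|-|V(\mathbf K)|\le\gamma k$.

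We count the remaining $\mathbf K$. The components that are cycles avoiding the root are described by a partition of an integer at most $k$. There are at most $(k+1)e^{3\sqrt k}\le e^{4\sqrt k}$ such partitions. In the rest, suppress the vertices of degree $2$ other than the root. If $l$ edges remain, then at most $2l/3+1$ vertices remain, so $l\le3(\gamma k+1)$. Each remaining edge is described by two endpoints and a length. Allowing length $0$ to mean that the edge is absent, there are at most $(k+1)^3$ choices for each of at most $3(\gamma k+1)$ edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Take $\gamma=2C_0/\log n$ and $K=\lfloor n^{3c}\rfloor$, where $c<1/6$ is so small that $9\gamma\log(K+1)\le\delta'/2$ for large $n$. Then
\begin{equation}\label{eq-sum}
\sum_{k\le K}D_ke^{-\delta'k}=O(1).
\end{equation}
Put $\omega(G)=\E[L(G')\mid G]$. Then $\E_\Pb\omega=\E_0L^2=O(1)$. Let $\mathcal G$ be the event that $G$ is $(\gamma,K)$-sparse and $\omega(G)\le C_1$. By Lemma~\ref{lem-sparse} and Markov's inequality, $\Pb(\mathcal G)\ge1-\eta/2$ for a large constant $C_1$. The event $\mathcal G$ is unchanged by relabeling.

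\emph{Change of measure.} By the Cauchy--Schwarz inequality, $\E[h(G')\mid G]^2\le\omega(G)\,\E[h^2/L\mid G]$ for every function $h$. Hence
\begin{equation}\label{eq-change}
\E_\Pb\big[\one_{\mathcal G}\,\E[h(G')\mid G]^2\big]\le C_1\E_0[h^2].
\end{equation}

\emph{Singular values.} Let $\Pi$ average a function of $G$ over the permutations in the definition of invariance. It is an orthogonal projection in $L^2(\Pb)$ and commutes with multiplication by $\one_{\mathcal G}$. Define
\[
\mathsf Rf=\one_{\mathcal G}\,\Pi\,\E[f(A)\mid G],
\]
as an operator from functions of $A$ in $L^2(\Pb_0)$ to functions of $G$ in $L^2(\Pb)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathsf R^*\mathsf R$. By \eqref{eq-change}, $\lambda_1\le C_1$.

Split $\E[f(A)\mid G']$ into its projection on $\mathcal P_k$ and a remainder. The conditional expectation of $\one\{S\subset G',|G'|=j\}$ given $G$ is a constant multiple of $\one\{S\subset G\}$. By Lemma~\ref{lem-dim}, the projection therefore contributes to $\mathsf R$ an operator of rank at most $D_k$. By \eqref{eq-change} and Lemma~\ref{lem-smooth}, the remainder contributes an operator of squared norm at most $2C_1e^{-\delta'(k+1)/2}$. Thus, for $k\le K$,
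\[
\lambda_i\le2C_1e^{-\delta'(k+1)/2}\qquad\text{whenever }i>D_k .
\]
For $r\le\exp(n^{2c})$ it follows from \eqref{eq-sum} that
\begin{equation}\label{eq-HS}
\sum_{i\le r}\lambda_i^2\le4C_1^2\Big(\sum_{k\le K}D_ke^{-\delta'k}+re^{-\delta'K}\Big)=O(1).
\end{equation}

\emph{Statistics of low rank.} After relabeling we may assume that $u=v=1$. Given $\pi(1)=1$, the permutation $\pi$ is uniform on the other vertices, and the two subsamples are independent given $G$. Therefore
\[
\E_\Pb[f(A)g(B)\one_{\mathcal G}\mid\pi(1)=1]=\langle\mathsf Rf,\mathsf Rg\rangle .
\]
A function $F$ of rank at most $r$ has a singular value decomposition $\sum_{i\le r}c_if_i(A)g_i(B)$, with both families orthonormal in $L^2(\Pb_0)$ and $\sum c_i^2=\E_{\Qb_0}F^2$. Von Neumann's trace inequality and \eqref{eq-HS} give
\begin{equation}\label{eq-Q0}
\big|\E_\Pb[F\one_{\mathcal G}\mid\pi(1)=1]\big|\le\Big(\sum_{i\le r}\lambda_i^2\Big)^{1/2}\sqrt{\E_{\Qb_0}F^2}=O(1)\sqrt{\E_{\Qb_0}F^2}.
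\end{equation}

To pass from $\Qb_0$ to $\Qb$, let $\Lambda$ be the likelihood ratio of the multigraph $A$ under $\Pb$ with respect to $\Pb_0$. It is unchanged by relabeling, and $\Pb(\Lambda(A)<\eta/4)\le\eta/4$. Let
\[
\mathcal E=\mathcal G\cap\{\Lambda(A)\ge\eta/4\}\cap\{\Lambda(B)\ge\eta/4\}.
\]
Multiply $F$ by the indicators of the last two events. The product $\widetilde F$ has rank at most $r$, and $\E_{\Qb_0}\widetilde F^2\le16\eta^{-2}\E_\Qb F^2$. Applying \eqref{eq-Q0} to $\widetilde F$ proves \eqref{eq-adv}.

\emph{The two consequences.} A polynomial of degree at most $n^c$ involves at most $(n^2+1)^{n^c}\le\exp(n^{2c})$ monomials in $A$, which bounds its rank. Averaging over $v$ removes the conditioning. This proves Item (1).

For Item (2), take an $(n^c,\beta)$-locator and fix its random bits. The function $F_{uv}=\one\{v\in g(B,f(A,u))\}$ has rank at most $2^{n^c}$, and $\sum_vF_{uv}\le\beta n$. Average \eqref{eq-adv} over $u$ and $v$ and use Jensen's inequality. The recall is at most $\eta+C\sqrt\beta$. Let $\beta\to0$ and then $\eta\to0$.
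\end{proof}

\appendix

\section{Preliminary results on graphs}\label{app-graphs}

\begin{proof}[Proof of Lemma~\ref{lem-local}]
Given the revealed edges, the remaining matching still has weight $w_\sigma$. Exchanging two possible partners changes two edges, and so changes the weight by a factor of at most $(\frac{1+|\epsilon|}{1-|\epsilon|})^2$. This proves (1).

For (2), let $N_\pm=N/2-O(\sqrt n)$ count the unmatched half-edges of each sign. Let $Y$ be the number of remaining edges that join opposite signs. Counting matchings gives
\[
\frac{\Pb(Y=y+2)}{\Pb(Y=y)}=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{(N_+-y)(N_--y)}{(y+1)(y+2)}.
\]
The logarithm of this ratio is $O(n^{-1/2})$ at $y_0=(1-\epsilon)N/4$, and its derivative is at most $-1/N$. So $|Y-y_0|\le n^{2/3}$ except with probability $\exp(-\Omega(n^{1/3}))$. By symmetry, the probability in (2) is $\E Y/N_\pm$.

By (1) and (2), the balls in (3) around two independent uniform vertices can be coupled with two independent copies of the ball in $\T$, with failure probability $n^{-1/3+o(1)}$. So the difference in (3) has mean square at most $n^{-1/3+o(1)}$, and Markov's inequality applies.
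\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-sparse}]
A violating set has $k\le K$ edges on $v<(1-\gamma)k$ vertices. Then $k-v\ge\max\{1,\gamma k\}\ge(1+\gamma k)/2$. For large $C_0$ we have $K\le m/2$. By Lemma~\ref{lem-local}(1), the expected number of violating sets with $k$ edges is at most
\[
\sum_v\binom nv\binom{d^2v^2}k\Big(\frac Cn\Big)^k\le\sum_vC_2^k\Big(\frac vn\Big)^{k-v}\le\frac{k^{3/2}}{\sqrt n}\big(C_2e^{-C_0/2}\big)^k,
\]
where $C_2$ depends only on $d$ and $\epsilon_0$. For large $C_0$ the sum over $k$ is $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-closure}]
Choose $\gamma$ with $8\gamma(R+1)^2b^R\le\theta$. By Lemma~\ref{lem-sparse}, we can choose $\eta_0$ so that w.h.p.\ $G$ is $(\gamma,\,2(R+1)b^R\eta_0N)$-sparse. We claim that for every set $Y$ of at most $2\eta_0N$ half-edges, at most $\theta b^R|Y|/2$ of the $R$-continuations both start and end in $Y$.

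The union of these continuations has at most $(R+1)b^R|Y|$ edges. By sparsity we can delete a fraction at most $\gamma$ of them so that each component has at most one cycle. Each edge lies on at most $2(R+1)b^R$ continuations, so at most $\theta b^R|Y|/4$ continuations are destroyed.

Orient the remaining graph so that every out-degree is at most $1$. A non-backtracking walk first makes some steps along the orientation, which are forced, and then only steps against it. If at least half of its $R+1$ steps are along the orientation, then its first half-edge determines it up to $2b^{(R+1)/2}$ choices. Otherwise its last half-edge does, by reversal. So at most $4b^{(R+1)/2}|Y|\le\theta b^R|Y|/4$ continuations remain. This proves the claim.

Suppose that the construction of $\overline Z$ adds at least $|Z|\ge1$ half-edges. Stop when the current set $Y$ has size $2|Z|$. More than $\theta b^R|Z|$ continuations then start and end in $Y$, contradicting the claim.
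\end{proof}

\section{Supplementary proofs}\label{app-supp}

\subsection{Proof of Lemma~\ref{lem-second}}

Let $z=\E_0w_\sigma(G)$, which is the same for all balanced $\sigma$. Let $\sigma,\sigma'$ be independent balanced labelings, and let $G_1,G_2$ be independent uniform completions of $G'\sim\Pb_0$. Then
\[
\E_0L^2=z^{-2}\,\E\big[w_\sigma(G_1)w_{\sigma'}(G_2)\big].
\]
The law of $(G',G_1,G_2)$ is invariant under all permutations of the $N$ half-edges. We may therefore assign the labels to half-edges uniformly at random, keeping only their counts.

First consider $z$. Give the half-edges i.i.d.\ uniform signs, and tilt this law by $w_\sigma(G)$, which has mean $1$. Then $z$ is the probability of balance under the tilted law, divided by that under the original law. The edges are i.i.d.\ under both, so both probabilities are $\Theta(N^{-1/2})$. Thus $z=\Theta(1)$.

Next fix the overlap $r=\langle\sigma,\sigma'\rangle/n$. The number of half-edges with labels $(i,j)$ is $N(1+rij)/4$. Call this event $\mathcal C$. For a number $\tau$ to be chosen, give the half-edges i.i.d.\ labels with law $\nu(i,j)=(1+\tau ij)/4$. Given the matchings, the quantity we need is
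\begin{equation}\label{eq-tilt}
\E_\nu\big[w_\sigma(G_1)w_{\sigma'}(G_2)\mid\mathcal C\big]=\mathcal Z\,\frac{\widetilde\nu(\mathcal C)}{\nu(\mathcal C)},\qquad\mathcal Z=\E_\nu\big[w_\sigma(G_1)w_{\sigma'}(G_2)\big],
\end{equation}
where $\widetilde\nu$ is the tilted law. Let $\kl(r,\tau)$ be the Kullback--Leibler divergence between random signs of means $r$ and $\tau$. Stirling's formula gives $\nu(\mathcal C)=\Omega(N^{-3/2})e^{-N\kl(r,\tau)}$.

The union of $G_1$ and $G_2$ splits the half-edges into alternating cycles, with a common edge counted as a cycle of length $2$. When the product over a cycle is expanded, only the empty term and the full term have nonzero mean. So a cycle of length $2l$ contributes the factor $1+(\epsilon\tau)^{2l}$ to $\mathcal Z$. The edges of $G'$ contribute $(1+\epsilon^2\tau^2)^{|G'|}$. Among the other $2j$ half-edges, the expected number of unions of cycles of total length $2l$ is $\binom jl^2/\binom{2j}{2l}\le1$. Their expected contribution is therefore at most $1/(1-\epsilon^2)$.

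Under $\widetilde\nu$ the labels on the edges of $G'$ are i.i.d.\ and independent of the rest. If $|\tau|\le1/2$, each of their sixteen values has probability bounded below. The label counts vary in a three-dimensional lattice, so the local limit theorem gives $\widetilde\nu(\mathcal C)=O((1+|G'|)^{-3/2})$. Now average \eqref{eq-tilt} over $|G'|\sim\mathrm{Binom}(m,s')$, and put $\vartheta=s'\epsilon^2$. The result is
\[
O(1)\,(1+\vartheta\tau^2)^m\,e^{N\kl(r,\tau)}
\]
for $|\tau|\le1/2$. For other $\tau$ the same bound holds with a polynomial prefactor.

The overlap equals $r$ with probability $O(n^{-1/2})e^{-n\kl(r,0)}$ if $|r|\le1/2$, and again with a polynomial prefactor otherwise. The total exponent, divided by $n$, is
\[
\Phi=-\kl(r,0)+\tfrac d2\log(1+\vartheta\tau^2)+d\,\kl(r,\tau).
\]
By symmetry assume $r\ge0$. Choose $\tau=\tanh x\in[0,r]$ so that $r=\tanh(x+y)$, where $\tanh y=\vartheta\tau$. This choice makes $\partial\Phi/\partial\tau=0$. By convexity of $\operatorname{artanh}$ we have $y\le\vartheta x$. Hence
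\[
\frac{d\Phi}{dr}=-(x+y)+dy=by-x\le-(1-b\vartheta)\,x\le-(1-b\vartheta)\,r/2 .
\]
So $\Phi\le-(1-b\vartheta)r^2/4$, and this extends to $r=1$ by continuity. The overlaps have spacing $4/n$, so their total contribution is $O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem-smooth}}

By duality it suffices to show that
\[
\E_0\big[\E_0[h(G')\mid A]^2\big]\le2e^{-\delta'(k+1)/2}\,\E_0h^2\qquad\text{for }h\perp\mathcal P_k .
\]
By Jensen's inequality we may also condition on $|G'|=m'$. If $m'\le k$ then $h$ vanishes, so assume $m'>k$.

Give the matchings with $j$ edges the uniform measure. Let $\mathsf D$ average a function over all one-edge extensions. Its adjoint $\mathsf U$ averages over one-edge deletions. Put $h_j=\mathsf D^{m'-j}h$, $a_j=\|h_j\|^2$ and $\beta_j=a_{j-1}/a_j$, with $0/0=0$. Given $|A|=j$, the conditional expectation of $h$ is $h_j(A)$. Orthogonality gives $a_k=0$, so $\beta_{k+1}=0$.

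Fix a matching with $j-1$ edges. The pairs of its free half-edges form a Kneser graph under disjointness. This graph has degree $\binom{2(m-j)}2$ and second eigenvalue $1$. With $\gamma_j=1/\binom{2(m-j)}2$, expanding the square gives
\[
\|\mathsf Uh_j\|^2\le\frac{a_j}{j+1}+\frac j{j+1}\big((1-\gamma_j)a_{j-1}+\gamma_ja_j\big).
\]
Also $a_j=\langle h_{j+1},\mathsf Uh_j\rangle\le\sqrt{a_{j+1}}\,\|\mathsf Uh_j\|$. Combining the two bounds,
\[
(j+1)(1-\beta_{j+1})\ge(1-\gamma_j)\,j\,(1-\beta_j).
\]
Since $\sum_{j\le m-2}\gamma_j\le2\log2-1<1/2$, we get $j(1-\beta_j)\ge(k+1)/2$ for $k<j\le m'-1$.

Put $x=(k+1)/(2m')\le1/2$. Then $a_j\le(1-x)^{m'-1-j}a_{m'}$ for all $j\le m'$. Finally $m'-|A|\sim\mathrm{Binom}(m',\delta')$, so
\[
\E a_{|A|}\le2(1-\delta'x)^{m'}a_{m'}\le2e^{-\delta'(k+1)/2}a_{m'}.
\]
This proves the lemma. \qed

\subsection{Maximizing the number of common edges}

For uniform regular graphs, a much finer version of Item (2) below is proved in \cite{DAM26}.

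\begin{proposition}\label{prop-overlap}
Fix $d\ge3$, $\epsilon\in(-1,1)$ and $s\in(0,1]$.
\begin{enumerate}
\item[(1)] Under $\Pb$, w.h.p.\ every bijection that maximizes the number of common edges differs from $\pi$ on at most $(2d(1-s^2)+o(1))n$ vertices.
\item[(2)] Under $\Qb$, w.h.p.\ no bijection gives $1.2n$ common edges.
\end{enumerate}
Under $\Pb$ the output in Theorem~\ref{thm-alg} w.h.p.\ gives at least $(s^2/2-\eta-o(1))dn$ common edges. So it yields a test with error $o(1)$ when $s\ge0.97$ and $\eta\le0.02$.
\end{proposition}
\begin{proof}
There are at least $(N/e)^m$ perfect matchings, and their weights differ by a factor $e^{O(n)}$. So each has probability at most $e^{O(n)}N^{-m}$, and a given set of $y$ edges is present with probability at most $e^{O(n)}N^{-y}$. A union bound over $n!$ bijections and $e^{O(n)}$ choices of edges and half-edges proves (2).

For (1), let $\phi$ be a permutation of $[n]$ with $n-j$ cycles. It moves at most $2j$ vertices, and there are at most $2^nn^j$ such permutations. Suppose that $\phi$ preserves all but $y$ edges of $G$. Lift it to a permutation of the half-edges that does the same, in one of $e^{O(n)}$ ways. The lift has at most $d(n-j)$ cycles.

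The edges of $G$ split into $y$ chains and some complete orbits of the lift. A chain is determined by its first edge and its length. A complete orbit either joins antipodal points of one cycle, or matches two whole cycles and is determined by one edge. So at most $e^{O(n)}N^{y+d(n-j)/2}$ matchings are possible. For $y\le j/2$, the probability that some such $\phi$ exists is thus at most $e^{O(n)}n^{j+y-dj/2}\le e^{O(n)}n^{y-j/2}$.

Hence w.h.p.\ every $\phi$ has $j\le2y+o(n)$. A maximizer does at least as well as $\pi$, so its composition with $\pi^{-1}$ has $y\le(1-s^2+o(1))m$. This proves (1).
\end{proof}

\end{document}
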